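# A Short Proof of the Regret-to-Gap Theorem for Gradient Temporal Difference Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient temporal difference methods turn off-policy evaluation into a stochastic saddle-point problem. The main theorem of Jacobsen and Chan (2021) converts any second-order regret bound into a guarantee for this problem, in expectation and with high probability. We prove it from one elementary inequality for the hyperbolic cosine and one application of Markov's inequality. The proof recovers the published constants. Its high-probability bound holds for all comparators at once, so it controls the duality gap itself, whereas the original argument treats one fixed comparator. The published statement is ambiguous about this comparator. We resolve the ambiguity, and show by example that the interpretations of the comparator we do not prove are false.

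## 1. Introduction

Estimating the value of one policy from data gathered by another is a basic task in reinforcement learning. With linear function approximation it can be posed as a convex-concave saddle-point problem (Liu et al., 2018). Jacobsen and Chan (2021), cited below as JC, hand this problem to an online learner. Their Theorem 1 bounds the error using only the learner's regret guarantee, which makes it applicable to learners that have no step-size.

The high-probability half of that theorem is proved along the lines of Nemirovski et al. (2009). One Chernoff bound handles the squared gradient norms, and a second handles the noise martingale. The second needs a centering estimate and a moment generating function bound, proved separately for small and large parameters. A union bound then joins the two. These steps remain common: Li et al. (2026) use two supermartingales, and Luo et al. (2026) use a two-case moment bound. Liu et al. (2023) do bound linear and quadratic noise terms in one exponential moment, for minimization against a fixed comparator.

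The duality gap, however, is a maximum over comparators, and it can be much larger than its fixed-comparator counterpart (Bassily et al., 2023). The usual remedy is to analyze a second sequence of "ghost" iterates driven by the noise (Nemirovski et al., 2009; Neu and Okolo, 2024), which lengthens the proof further.

We replace these steps by a single potential. The noise against every comparator is a linear function of one vector martingale. We multiply the hyperbolic cosine of its norm by an exponential of the squared gradient norms. Symmetrization bounds the growth of this product in terms of the *uncentered* gradients, which are exactly what the light-tail assumption controls. There is no centering estimate, two-regime moment bound, union bound or ghost sequence, and no concentration theorem is quoted. Appendices A and B contain the whole proof.

## 2. Preliminaries

We use the setting of JC. The data are independent transitions $(s_t,a_t,r_t,s_t')$, $t=1,\dots,T$, from a Markov decision process with discount $\gamma\in[0,1)$. States $s_t$ are drawn from a fixed distribution and actions from a behavior policy $\pi_b$. For a target policy $\pi$ and a feature map $\phi$ into $\mathbb R^d$, let $\rho_t=\pi(a_t|s_t)/\pi_b(a_t|s_t)$, $\phi_t=\phi(s_t)$ and $\phi_t'=\phi(s_t')$. Define
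$$
\hat A_t=\rho_t\phi_t(\phi_t-\gamma\phi_t')^\top,\qquad \hat b_t=\rho_tr_t\phi_t,\qquad \hat M_t=\phi_t\phi_t^\top,
$$
with expectations $A$, $b$ and $M$. The proof is unchanged for the choice $\hat M_t=I$.

**The Saddle-point Reduction.** The objective on $\mathcal Z=\Theta\times\mathcal Y\subset\mathbb R^{2d}$ is
$$
L(\theta,y)=\langle b-A\theta,y\rangle-\tfrac12\langle y,My\rangle .
$$
In round $t$ of JC's Algorithm 1, an online learner picks $z_t=(\theta_t,y_t)\in\mathcal Z$ before the $t$-th transition is drawn. It then receives
$$
\hat g_t=(\hat g_t^\theta,\hat g_t^y)=\bigl(-\hat A_t^\top y_t,\ \hat A_t\theta_t-\hat b_t+\hat M_ty_t\bigr).
$$
The output is the average $(\bar\theta_T,\bar y_T)$ of the $z_t$. Its error against a comparator $u=(\theta,y)$, and its duality gap, are
$$
\operatorname{gap}(u)=L(\bar\theta_T,y)-L(\theta,\bar y_T),\qquad \operatorname{Gap}=\max_{u\in\mathcal Z}\operatorname{gap}(u).
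$$

**Notations.** Vector norms are Euclidean, $\|A\|$ is the operator norm, and $\lambda=\lambda_{\max}(M)$. Let $D>0$ be the largest norm of a point of $\Theta\cup\mathcal Y$, so that $\|u\|\le\sqrt2D$ on $\mathcal Z$. We write $\mathbb E_t$ for expectation given $z_1,\dots,z_t$ and the first $t-1$ transitions. Thus $g_t:=\mathbb E_t\hat g_t=(\nabla_\theta L,-\nabla_yL)(z_t)$.

**Assumptions.** These are the assumptions of JC.

- **(A1)** $\Theta$ and $\mathcal Y$ are compact and convex, and $\mathcal Z$ contains the saddle point of $L$.
- **(A2)** $A$ and $\mathbb E[\phi_t\phi_t^\top]$ are invertible.
- **(A3)** The features, ratios and rewards are bounded.

Let $\sigma\ge0$ satisfy $\mathbb E\|\hat g_t-g_t\|^2\le\sigma^2$ for all $t$, and set
$$
G=D\Bigl(2\|A\|+\lambda+\frac{\sigma+\|b\|}{D}\Bigr).
$$
The light-tail condition is
$$
\mathbb E_t\exp\bigl(\|\hat g_t\|^2/G^2\bigr)\le e\qquad\text{for all }t. \tag{LT}
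$$
JC display this condition without the conditioning. Their proof applies it given the past when bounding the martingale term, and we use it in that same sense.

## 3. The Regret-to-Gap Theorem

Section 3.1 states the theorem. Sections 3.2 and 3.3 describe the two ideas behind its proof.

### 3.1 From Regret to the Duality Gap

**Theorem 1.** *Assume (A1)–(A3). Let $A_T,B_T:\mathcal Z\to[0,\infty)$ be deterministic functions such that the learner satisfies*
$$
\sum_{t=1}^T\langle\hat g_t,z_t-u\rangle\le A_T(u)+B_T(u)\sqrt{\sum_{t=1}^T\|\hat g_t\|^2}\qquad\text{for all }u\in\mathcal Z. \tag{1}
$$

*(i) For each fixed $u\in\mathcal Z$,*
$$
\mathbb E\operatorname{gap}(u)\le\frac{A_T(u)}T+\frac{B_T(u)\,G}{\sqrt T}. \tag{2}
$$
*Moreover,*
$$
\mathbb E\operatorname{Gap}\le\frac{\sup_{\mathcal Z}A_T}T+\frac{G\sup_{\mathcal Z}B_T+\sqrt2D\sigma}{\sqrt T}. \tag{3}
$$

*(ii) Assume also (LT). Let $\delta\in(0,1)$ and $\ell=1+\log(2/\delta)$. With probability at least $1-\delta$, simultaneously for all $u\in\mathcal Z$,*
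$$
\operatorname{gap}(u)\le\frac{A_T(u)}T+\frac{\ell\,B_T^\delta(u)\,G}{\sqrt T},\qquad B_T^\delta(u)=2\max\Bigl\{B_T(u),\frac{4D}{\sqrt\ell}\Bigr\}. \tag{4}
$$

Appendix B gives the proof. At $u=z^*$, the right-hand sides of (2) and (4) are exactly those printed by JC. However, JC use $z^*=(\theta^*,y^*)$ both for the saddle point and for the variables optimized in the duality gap, so their statement has several readings.

- **A fixed comparator on both sides.** Their proof estimates $\operatorname{gap}(z^*)$ for a fixed $z^*$. Both of their bounds on this quantity are contained in (2) and (4).
- **The duality gap, with $z^*$ the pair attaining it.** Since (4) holds for all $u$ at once, it holds at this random pair. This is their high-probability statement verbatim.
- **The duality gap, with $z^*$ the saddle point.** Both bounds are then false (Proposition 1).

For the *expected* duality gap, the printed bound fails whichever point $z^*$ denotes, and an extra term of order $D\sigma/\sqrt T$ is necessary (Proposition 2). Inequality (3) supplies this term.

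### 3.2 From All Comparators to One Vector

The regret on the true gradients differs from the regret in (1) by
$$
N(u)=\sum_{t=1}^T\langle g_t-\hat g_t,z_t-u\rangle .
$$
This is an affine function of $u$. We store its constant term and its slope, suitably scaled, in one martingale $S_t\in\mathbb R^{1+2d}$. By Cauchy–Schwarz, $\|S_T\|$ then controls $N(u)$ for every $u$. This step replaces the ghost iterates.

### 3.3 From Two Tail Bounds to One

It remains to control $\|S_T\|$ and $\sum_t\|\hat g_t\|^2$ together. For a real random variable $X$, the Jensen and AM–GM inequalities give
$$
\mathbb E\,e^{\mathbb EX-X}\le\mathbb E\,e^{X}\cdot\mathbb E\,e^{-X}\le(\mathbb E\cosh X)^2 .
$$
The left side is centered and the right side is not. The same bound holds for vectors, even with a weight $w$ that depends on $X$. The weight will carry the squared gradient norm.

**Lemma 1.** *Let $X\in\mathbb R^n$ and $w\ge1$ be bounded random variables with any joint distribution. For every $p\in\mathbb R^n$,*
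$$
\mathbb E\bigl[w\cosh\|p+\mathbb EX-X\|\bigr]\le\cosh\|p\|\,\bigl(\mathbb E[w\cosh\|X\|]\bigr)^2 .
$$

Appendix A gives the proof. The potential $\cosh\|\cdot\|$ comes from Pinelis and Sakhanenko (1985) and Pinelis (1994). The closest construction we know is that of Martinez-Taboada and Ramdas (2024), who multiply it by a decreasing exponential of an empirical variance, for bounded vectors. The latter two papers argue by second-order Taylor expansion. We use classical symmetrization and the hyperbolic law of cosines instead, which accommodate the weight and the centering without further work.

## 4. Counterexamples

The next two results justify the form of Theorem 1 and play no part in its proof. In both, (A1)–(A3) and (LT) hold, and the learner satisfies (1) on *every* sequence of feedback vectors. The constructions are in Appendix C.

**Proposition 1.** *There is a problem with saddle point $z^*$ and, for every $T$, a learner with $A_T(z^*)=0$ and $B_T(z^*)=1$ for which $\operatorname{Gap}=1/2$ surely.*

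**Proposition 2.** *For arbitrarily large $T$, there are a problem with $\sigma>0$ and a learner with constant functions $A_T,B_T$ for which*
$$
\mathbb E\operatorname{Gap}\ge\frac{A_T}T+\frac{B_TG+D\sigma/10}{\sqrt T}.
$$

## 5. Conclusion

One weighted hyperbolic cosine gives the high-probability theorem of Jacobsen and Chan with its published constants, uniformly over comparators. Their reduction therefore does control the duality gap, provided the regret coefficients are evaluated at the pair attaining the gap. The argument uses only convexity-concavity, a bounded domain and moment bounds on the gradients, so it also applies to other Euclidean saddle-point problems. We have not treated Markovian sampling or non-Euclidean norms.

## A. Proof of Lemma 1

Write $\operatorname{ch}(x)=\cosh\|x\|$ and $\operatorname{sh}(x)=\frac{\sinh\|x\|}{\|x\|}x$, with $\operatorname{sh}(0)=0$. The first function is convex and even, and the second is odd. For all vectors $x,v$,
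$$
\operatorname{ch}(x+v)\le\operatorname{ch}(x)\operatorname{ch}(v)+\langle\operatorname{sh}(x),\operatorname{sh}(v)\rangle. \tag{5}
$$
This is the classical comparison between the Euclidean and hyperbolic laws of cosines. To check it, put $\alpha=\|x\|$, $\beta=\|v\|$ and $\langle x,v\rangle=c\alpha\beta$ with $c\in[-1,1]$. The left side, $\sum_{k\ge0}(\alpha^2+\beta^2+2c\alpha\beta)^k/(2k)!$, is convex in $c$ on $[-1,1]$. The right side, $\cosh\alpha\cosh\beta+c\sinh\alpha\sinh\beta$, is affine in $c$. At $c=\pm1$ both equal $\cosh(\alpha\pm\beta)$, so (5) follows.

Now let $(X',w')$ be an independent copy of $(X,w)$. Then
$$
\begin{aligned}
\mathbb E[w\operatorname{ch}(p+\mathbb EX-X)]
&\overset{(a)}\le\mathbb E[ww'\operatorname{ch}(p+X'-X)]\\
&\overset{(b)}\le\operatorname{ch}(p)\,\mathbb E[ww'\operatorname{ch}(X'-X)]\\
&\overset{(c)}\le\operatorname{ch}(p)\,\bigl(\mathbb E[w\operatorname{ch}(X)]\bigr)^2 .
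\end{aligned}
$$
Step $(a)$ is Jensen's inequality in $X'$, followed by $w'\ge1$. Step $(b)$ is (5), whose cross term vanishes because $\mathbb E[ww'\operatorname{sh}(X'-X)]$ changes sign when the copies are swapped. Step $(c)$ is (5) again, now with cross term $-\|\mathbb E[w\operatorname{sh}(X)]\|^2\le0$. ∎

## B. Proof of Theorem 1

Let $q_t=\|\hat g_t\|^2/G^2$ and $Q=\frac1T\sum_tq_t$, and recall that $N(u)=\sum_t\langle g_t-\hat g_t,z_t-u\rangle$. As in JC, we start from the online-to-batch conversion (Cesa-Bianchi et al., 2004). For every $u=(\theta,y)\in\mathcal Z$, convexity-concavity of $L$ and then (1) give
$$
\begin{aligned}
T\operatorname{gap}(u)&\le\sum_t\bigl(L(\theta_t,y)-L(\theta,y_t)\bigr)\le\sum_t\langle g_t,z_t-u\rangle\\
&\le A_T(u)+B_T(u)G\sqrt{TQ}+N(u).
\end{aligned}\tag{6}
$$
The triangle inequality also gives $\|g_t\|\le2D\|A\|+\lambda D+\|b\|=G-\sigma$.

**In expectation.** Minkowski's inequality gives $\mathbb Eq_t\le1$, so $\mathbb E\sqrt Q\le1$. For fixed $u$ we have $\mathbb EN(u)=0$, and (2) follows from (6). For (3), note that
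$$
\max_{u\in\mathcal Z}N(u)\le N(0)+\sqrt2D\,\Bigl\|\sum_t(g_t-\hat g_t)\Bigr\|.
$$
The right side has mean at most $\sqrt2D\sigma\sqrt T$, because martingale differences are orthogonal.

**With high probability.** We may assume $\ell\le T$. Otherwise the first line of (6) already gives $\operatorname{gap}(u)\le2\sqrt2DG\le8DG\sqrt{\ell/T}$, which implies (4). Define
$$
X_t=\frac{\sqrt\ell}{2G\sqrt T}\Bigl(\frac{\langle\hat g_t,z_t\rangle}{\sqrt2D},\ \hat g_t\Bigr),\qquad S_t=\sum_{i\le t}(\mathbb E_iX_i-X_i),\qquad w_t=e^{q_t/(2T)} .
$$
These variables are bounded by (A1) and (A3). Since points of $\mathcal Z$ have norm at most $\sqrt2D$, we have $\|X_t\|^2\le\ell q_t/(2T)$ and, for all $u\in\mathcal Z$,
$$
N(u)=\frac{2G\sqrt T}{\sqrt\ell}\bigl\langle S_T,(\sqrt2D,-u)\bigr\rangle\le G\sqrt T\,\frac{4D}{\sqrt\ell}\,\|S_T\|. \tag{7}
$$

Put $\kappa=(2+\ell)/(4T)$, so that $\kappa\le1$. By $\cosh x\le e^{x^2/2}$, Jensen's inequality and (LT),
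$$
\mathbb E_t\bigl[w_t\cosh\|X_t\|\bigr]\le\mathbb E_te^{\kappa q_t}\le e^\kappa .
$$
Lemma 1, applied given the past with $p=S_{t-1}$, therefore yields
$$
\mathbb E_t\bigl[w_t\cosh\|S_t\|\bigr]\le e^{2\kappa}\cosh\|S_{t-1}\| .
$$
Multiply by $w_1\cdots w_{t-1}$, take expectations and iterate from $S_0=0$. Since $e^\ell=2e/\delta$,
$$
\mathbb E\,e^{Q/2+\|S_T\|}\le2\,\mathbb E\bigl[w_1\cdots w_T\cosh\|S_T\|\bigr]\le2e^{1+\ell/2}=\delta\,e^{3\ell/2}.
$$

By Markov's inequality, $Q/2+\|S_T\|\le3\ell/2$ with probability at least $1-\delta$. This event does not involve $u$. On it, $\sqrt Q\le(1+Q)/2$ and $\ell\ge1$ give $\sqrt Q+\|S_T\|\le2\ell$. Hence (6) and (7) give, for all $u\in\mathcal Z$,
$$
\begin{aligned}
T\operatorname{gap}(u)&\le A_T(u)+G\sqrt T\Bigl(B_T(u)\sqrt Q+\frac{4D}{\sqrt\ell}\|S_T\|\Bigr)\\
&\le A_T(u)+G\sqrt T\cdot2\ell\max\Bigl\{B_T(u),\frac{4D}{\sqrt\ell}\Bigr\},
\end{aligned}
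$$
which is (4). ∎

## C. Details of the Counterexamples

Both examples have $\pi=\pi_b$ and $\Theta=\mathcal Y=[-1,1]$, so $D=1$. In both, the saddle point is the origin. Write $V_t=\sum_{i\le t}\|\hat g_i\|^2$.

### C.1 Proof of Proposition 1

Take one state, with $\phi=1$, $\gamma=0$ and zero reward. Then $L(\theta,y)=-\theta y-y^2/2$, $\sigma=0$ and $G=3$. Condition (LT) holds because $\|\hat g_t\|\le G$.

The learner plays $(1,0)$ up to and including the first round with $\hat g_t^\theta\ne0$, and plays $(0,0)$ afterwards. On any feedback sequence, at most one term of $\sum_t\langle\hat g_t,z_t\rangle$ is nonzero, so this sum is at most $\sqrt{V_T}$. By Cauchy–Schwarz, (1) holds with $A_T=0$ and $B_T(u)=1+\sqrt T\|u\|$.

On the actual problem, $\hat g_t=(0,1)$ in every round. The output is therefore $(1,0)$, and its duality gap is $\max_{|y|\le1}(-y-y^2/2)=1/2$. ∎

### C.2 Proof of Proposition 2

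The learner will spend its regret allowance in the direction in which the noise has drifted.

**The problem.** Let $k$ be a large integer, and put $T=k^{10}$, $m=k^7$ and $n=T-m$. Every sampled transition goes from a state with feature $1/T$ to an absorbing state with feature $2(1/T-T)$, and $\gamma=1/2$. Two equally likely actions give rewards $\pm1000T$.

Then $\hat A_t=1$, $\hat M_t=T^{-2}$, and the $\hat b_t=\pm1000$ are independent and symmetric. We take $\sigma=1000$, so $G=1002+T^{-2}$. Again $\|\hat g_t\|\le G$, so (LT) holds.

**The learner.** Let $h=k^6+24\cdot999\sqrt n-k^4$. The learner's plan is to play $(0,0)$ for $n$ rounds and compute $W=-\sum_{t\le n}\hat g_t^y$. In the remaining $m$ rounds it plays
$$
\theta_t=\operatorname{sgn}(W)\min\{1,(|W|+h)/m\},\qquad y_t=0,
$$
where $\operatorname{sgn}(0)=1$.

Let $R_t=\max_{u\in\mathcal Z}\sum_{i\le t}\langle\hat g_i,z_i-u\rangle$. After the first round $\tau$ with $R_\tau>k^6+24\sqrt{V_\tau}$, if there is one, the learner abandons the plan and starts adaptive projected gradient descent afresh. On a compact convex set of diameter $\Delta$, that method has regret at most $\Delta\sqrt{2V}$, where $V$ is the sum of the squared norms of the vectors it receives (Orabona, 2019, Theorem 4.14). Here $\Delta=\sqrt8$, so by Cauchy–Schwarz,
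$$
R_T\le k^6+24\sqrt{V_{\tau-1}}+\sqrt8\,\|\hat g_\tau\|+4\sqrt{V_T-V_\tau}\le k^6+\sqrt{600\,V_T}.
$$
The final bound also holds if the plan is never abandoned. Thus (1) holds on every sequence with $A_T=k^6$ and $B_T=24.5$.

**The plan is almost always completed.** While the learner follows the plan on the actual problem, $\hat g_t=(0,\theta_t-\hat b_t)$. Hence
$$
R_t=\Bigl|\sum_{i\le t}(\theta_i-\hat b_i)\Bigr|,\qquad V_t\ge999^2t .
$$
Put $W_0=\sum_{i\le n}\hat b_i$. Let $\mathcal E$ be the event that $|\sum_{i\le t}\hat b_i|\le k^6$ for all $t\le n$ and $|\sum_{n<i\le t}\hat b_i|\le k^4$ for all $n<t\le T$. By Hoeffding's inequality, a sum of $j$ independent signs exceeds $x$ in absolute value with probability at most $2e^{-x^2/(2j)}$. Therefore
$$
\mathbb P(\mathcal E^c)\le2Te^{-k/(2\cdot10^6)}=o(1/T).
$$

On $\mathcal E$ the plan survives the first $n$ rounds, so $W=W_0$. For large $k$ we also have $|W|\le k^6\le h$ and $|W|+h\le m$. Inductively, at time $t=n+j$,
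$$
R_t\le\Bigl|\frac jm\,h\operatorname{sgn}(W)-\Bigl(1-\frac jm\Bigr)W\Bigr|+k^4\le h+k^4\le k^6+24\sqrt{V_t}.
$$
So on $\mathcal E$ the plan is completed, with $\bar y_T=0$ and $T|\bar\theta_T|=h+|W_0|$.

**The gap.** On $\mathcal E$, the comparator $y=-\operatorname{sgn}(\bar\theta_T)$ shows that $\operatorname{Gap}\ge|\bar\theta_T|-T^{-2}/2$. The duality gap is always nonnegative, and $h+|W_0|=O(T)$ surely. Consequently
$$
T\,\mathbb E\operatorname{Gap}\ge h+\mathbb E|W_0|-o(1).
$$
The central limit theorem gives $\mathbb E|W_0|\ge(1000\sqrt{2/\pi}-o(1))\sqrt T$. Since $24\cdot999+1000\sqrt{2/\pi}>24770$, for large $k$ we obtain
$$
T\,\mathbb E\operatorname{Gap}\ge k^6+24700\sqrt T .
$$
Finally, $A_T=k^6$, $B_TG\le24600$ and $D\sigma/10=100$, which proves the claim. ∎
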